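\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbf{R}}
\newcommand{\X}{\mathfrak{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Int}{int}
\newcommand{\sect}[1]{\bigskip\begin{center}{\bf #1}\end{center}}
\newcommand{\st}[1]{\medskip\noindent{\bf #1}}

\begin{document}

\begin{center}
{\Large\bf An extension of the generalized triangular form, and exact steering of compact sets with two control directions}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\sect{Abstract.}

Pavlichkov proved that single-input systems in generalized triangular form on simply connected manifolds are globally controllable. We study a larger class, on an arbitrary connected manifold. It is defined by a convex hull condition on the inputs and a saturation condition on the drift, and it requires no triangular structure or integrability. Suppose that a system of this class has at least two independent control directions at each point. We prove that every diffeomorphism isotopic to the identity coincides, on any given compact set and for any given $T>0$, with the time-$T$ map of a time-varying feedback. No smoothness is lost, and on a closed manifold the whole identity component of the diffeomorphism group is attained. With one control direction, in particular for all of Pavlichkov's systems, the same holds after adding one integrator. Global controllability of the original system follows. Examples show that, in our class, neither the integrator nor the compactness can be dropped.

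\medskip
{\bf Key words:} Nonlinear control, triangular form, global controllability, group of diffeomorphisms, time-varying feedback.

{\bf Mathematics subject classification:} 93B05, 93B27, 93B52, 93C10, 58D05.

\sect{1. Introduction.}

Triangular systems go back to Korobov \cite{kor}. In the singular case their links may degenerate on open sets, and feedback linearization is not available. For such systems with surjective links, written in global coordinates, Korobov and Pavlichkov \cite{kp} constructed steering controls that depend continuously on the endpoints. Pavlichkov and Ge \cite{pg} treated global stabilization. In \cite{pav}, Pavlichkov replaced the coordinates by a flag of foliations. His theorem 3.1 states that the resulting single-input ``generalized triangular form'', of class $C^{n+1}$ on a simply connected $n$-manifold, is globally controllable in any time.

A much stronger requirement is that one feedback steer all initial states $x$ at once to prescribed positions $\Psi(x)$. Agrachev and Caponigro \cite{ac1} achieved this for driftless bracket generating systems on closed manifolds; see also \cite{at}. In \cite{ac2} they obtained an approximate version with drift in $\R^n$, the control fields still being bracket generating. In a triangular system, however, the control fields are integrable, and all motion across their leaves comes from the drift. For linear systems this situation was studied by Brockett \cite{bro}, Abdelgalil and Georgiou \cite{ag}, and Raginsky \cite{rag}, who realize maps that are linear or satisfy contraction or monotonicity conditions. For nonlinear drifts, the saturation method of Jurdjevic and Kupka \cite{jk} has been developed by Agrachev \cite{agr} and by Beauchard and Pozzoli \cite{bp}. It yields small-time controllability of points and, under further hypotheses, approximate control of diffeomorphisms by open-loop inputs.

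In this paper we obtain \emph{exact} control of diffeomorphisms, on compact subsets of an arbitrary connected manifold, for a class that contains the one in \cite{pav} (conditions (A), (B) of section 3). We need two control directions, one of which may be an added integrator. The main point is theorem 4.1: with two control directions, every vector field produced by saturation may be multiplied by an arbitrary function of the state. The construction never shrinks the compact set into a chart, so it applies to closed manifolds and to sets of any topology. With one control direction and no integrator the conclusion can fail (example 3.3). Our systems are autonomous and our controls are feedbacks, so we do not claim to contain the results on open-loop families and ensembles in \cite{kp}, \cite{bp}.

Several tools are borrowed. Convexification and conjugation are used as in \cite{jk}, \cite{agr}, \cite{bp}, and transport of the drift along leaves is the idea of \cite{pav}. Formula (\ref{weights}) is a device from convex integration \cite{gro}. Lemma 6.1 uses approximation of maps by diffeomorphisms in measure, in the spirit of Brenier and Gangbo \cite{bg}. The final correction combines the idea of Coron's return method \cite{cor} with Brockett's conversion of an injective family of trajectories into a feedback \cite{bro}.

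\sect{2. Notation and preliminaries.}

Throughout, $M$ is a connected smooth manifold without boundary, of dimension $n\ge1$, and ``smooth'' means $C^\infty$. Convergence in $C^1$ on a compact set means uniform convergence of values and differentials on that set. We write $\X$ for the space of $C^1$ vector fields with $C^1$ convergence on compact sets, and $\Phi_X^t$ for the local flow of $X$. For a $C^2$ diffeomorphism $g$ we put $g^*X=(Dg)^{-1}X\circ g\in\X$. Three elementary facts will be needed.

\st{Lemma 2.1.} {\it Let $X_j(t)$ and $X(t)$, $t\in[0,\tau]$, be piecewise continuous curves in one compact subset of $\X$, and let $\int_0^tX_j\to\int_0^tX$ in $\X$ for each $t$. If the flow of $X(\cdot)$ is defined up to time $\tau$ on a compact set $K$, then so are the flows of $X_j(\cdot)$ for large $j$, and they converge to it in $C^1$ on $K$.}

\medskip
This is the usual averaging principle. Take trajectories with convergent initial points, stopped on leaving a compact neighborhood of the limit trajectory, together with the solutions of their variational equations. They form a bounded equicontinuous family. Freezing the state on short time intervals shows that every limit solves the corresponding equations for $X(\cdot)$, and these have unique solutions.

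\st{Lemma 2.2.} {\it Let $F_\alpha$ be $C^1$ sections of a $C^1$ affine bundle over $M$, and let the convex hull of their values be the whole fibre at each point. Then, near any given compact set, each $C^1$ section $Y$ equals a finite sum $\sum\theta_iF_{\alpha_i}$ with $\theta_i\in C^1(M)$, $\theta_i\ge0$, $\sum\theta_i=1$.}

\medskip
Indeed, $Y(x)$ is interior to the convex hull of finitely many $F_\alpha(x)$, so it is a combination of them with positive weights. The linear system for the weights has full rank, so they extend to positive $C^1$ weights near $x$. A partition of unity finishes the proof.

Finally, let $\theta_0,\dots,\theta_q$ be smooth nonnegative functions of a variable $y$, with sum $1$. Fix a smooth nondecreasing function $\eta$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, and put
$$p_\eps(\sigma,y)=\sum_{i=0}^{q-1}\eta\Big(\frac{\sigma-\theta_0(y)-\dots-\theta_i(y)}{\eps}-i\Big).$$
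As $\sigma$ runs over $[0,1+q\eps]$, this smooth function rests at $i$ for time $\theta_i(y)$ and passes from $i$ to $i+1$ in time $\eps$. Hence, for each continuous $H$ on $[0,q]$,
\begin{equation}\label{weights}
\int_0^{1+q\eps}H(p_\eps(\sigma,y))\,d\sigma=\sum_{i=0}^q\theta_i(y)H(i)+\eps\sum_{i=0}^{q-1}\int_0^1H(i+\eta(\sigma))\,d\sigma .
\end{equation}
If $H$ is also a $C^1$ function of the state, the last term tends to $0$ in $C^1$ as $\eps\to0$.

\sect{3. Main result.}

Our object is the system
\begin{equation}\label{sys}
\dot x=f(x,u),\qquad x\in M,\quad u\in\R^m,
\end{equation}
where $f$ is of class $C^r$, $1\le r\le\infty$. The first assumption concerns the inputs.

\st{(A)} {\it There are $a\in\X$ and a $C^2$ subbundle $E\subset TM$ such that $\conv f(x,\R^m)=a(x)+E(x)$ for all $x\in M$.}

\medskip
The number of control directions is $\rank E$. For a family $\V$ of $C^2$ vector fields, let $G(\V)$ be the group generated by the flows of the fields $\phi V$, where $V\in\V$ and $\phi\in C_c^\infty(M)$. Let $\co(\V)$ be the set of finite sums
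\begin{equation}\label{co}
\sum_i\theta_i\,g_i^*a+\sum_l\phi_l\,\tilde g_l^*V_l ,
\end{equation}
where $g_i,\tilde g_l\in G(\V)$, $V_l\in\V$, $\theta_i,\phi_l\in C^1(M)$, $\theta_i\ge0$, and $\sum\theta_i=1$.

\st{Definition 3.1.} {\it A $C^2$ field $W$ is {\bf derived} from $\V$ if every point has a neighborhood on which each of $W$ and $-W$ is a $C^1$ limit of a sequence $c_jY_j$, with $Y_j\in\co(\V)$ and positive numbers $c_j\to0$.}

\st{(B)} {\it There are families $\V_0,\V_1,\dots$ of $C^2$ fields such that $\V_0$ consists of sections of $E$, each member of $\V_k$, $k\ge1$, is derived from $\V_{k-1}$, and $\bigcup_k\V_k$ spans the tangent space at every point.}

\st{Remark 3.1.} Let $E=\Delta_0\subset\dots\subset\Delta_l=TM$ be $C^2$ subbundles, and let $\V_k$ be the set of $C^2$ sections of $\Delta_k$. Suppose that, for all $x$ and $k=1,\dots,l$,
\begin{equation}\label{flag}
\Delta_{k-1}(x)+\conv\{g^*a(x)\mid g\in G(\V_{k-1})\}=a(x)+\Delta_k(x).
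\end{equation}
Then (B) holds. Indeed, let $W\in\V_k$. By lemma 2.2 for the affine bundle $(a+\Delta_k)/\Delta_{k-1}$, each field $a\pm jW$ agrees with an element of $\co(\V_{k-1})$ near any compact set, and we take $c_j=1/j$.

The systems of \cite{pav} are a special case. There $f=a+\beta(x,u)b$ with $a,b,\beta\in C^{n+1}$, $b\ne0$ and $\beta(x,\R)=\R$, which gives (A). Conditions (B1), (B2) of that paper say that $\Delta_k$ is involutive of rank $k+1$ and that (\ref{flag}) holds even without the convex hull. (The locally defined fields used there can be cut off away from the trajectory concerned.) Locally, $\Delta_k$ is spanned by $\Delta_{k-1}$ and one field $g^*a-a$. By induction it is therefore of class $C^{n+1-k}$, hence $C^2$.

\st{Remark 3.2.} Members of $\V$ are derived from $\V$. So is the bracket of smooth $V,V'\in\V$, because it is the limit of $t^{-1}((\Phi_V^t)^*V'-V')$. Suppose next that $a$ and $V\in\V$ are smooth, $V$ is complete, and ${\rm ad}_V^{p+1}a=0$ with $p$ odd. Then $(\Phi^t_V)^*a$ is a polynomial in $t$, and letting $t\to\pm\infty$ shows that ${\rm ad}_V^pa$ is derived. Thus (B) also covers smooth bracket generating $E$ with any drift, and the odd bracket steps of \cite{jk}, \cite{agr}.

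\st{Example 3.1.} A rigid body with two torques is described on $SO(3)\times\R^3$ by
$$\dot R=R\widehat\omega,\qquad\dot\omega_1=u_1,\qquad\dot\omega_2=u_2,\qquad\dot\omega_3=c\,\omega_1\omega_2,\qquad c\ne0 .$$
If $g$ translates $\omega$ by $(j,\pm j,0)$, then $j^{-2}g^*a\to\pm c\,\partial_{\omega_3}$. If $g$ translates $\omega$ by $\pm je_i$, then $j^{-1}g^*a\to\pm R\widehat e_i$ modulo multiples of $\partial_{\omega_3}$. So (A), (B) hold with $\rank E=2$.

\st{Example 3.2.} On the torus $(\R/2\pi\mathbf Z)^3$ consider
$$\dot x=u_1,\qquad\dot y=\cos x+u_1\sin y,\qquad\dot z=u_2 .$$
The control fields $b=\partial_x+\sin y\,\partial_y$ and $\partial_z$ commute. For $a=\cos x\,\partial_y$ we have
$$(\Phi_b^t)^*a=\cos(x+t)\,(\cosh t-\cos y\,\sinh t)\,\partial_y .$$
At each point the coefficient takes all real values as $t$ varies, so (\ref{flag}) holds with $l=1$.

\st{Definition 3.2.} {\it System (\ref{sys}) is {\bf exactly feedback controllable on compact sets} if the following holds. Let $T>0$, let $K$ be a compact subset of an open set $O\subset M$, and let $\Psi:O\to M$ be a $C^r$ embedding, joined to the inclusion by a path of embeddings that is continuous in $C^1$ on compact sets. Then there is $u\in C^r([0,T]\times M;\R^m)$ such that every solution of $\dot x=f(x,u(t,x))$ with $x(0)\in K$ exists on $[0,T]$ and satisfies $x(T)=\Psi(x(0))$.}

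\st{Theorem 3.1.} {\it Let $M$ be connected, and let $f\in C^r$, $1\le r\le\infty$, satisfy (A) and (B).

1) If $\rank E\ge2$, then system (\ref{sys}) is exactly feedback controllable on compact sets. In particular, if $M$ is closed, then for each $T>0$ every $C^r$ diffeomorphism isotopic to the identity is the time-$T$ map of a $C^r$ feedback.

2) For any rank of $E$, the system
\begin{equation}\label{ext}
\dot x=f(x,u),\qquad\dot z=v,\qquad(x,z)\in M\times\R,
\end{equation}
with controls $(u,v)$ is exactly feedback controllable on compact sets. In particular, system (\ref{sys}) is globally controllable in any time by $C^r$ controls.}

\medskip
By remark 3.1, the last sentence contains theorem 3.1 of \cite{pav}. The next two examples, verified in section 7.2, explain the restrictions.

\st{Example 3.3.} The system $\dot\vartheta=p$, $\dot p=u$ on $S^1\times\R$ satisfies (A) and (\ref{flag}) with $\rank E=1$. For no $T>0$ is the time-$T$ map of a $C^1$ feedback equal to the identity on $S^1\times[-1,1]$.

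\st{Example 3.4.} Let $\varphi(s)=0$ for $s\ge0$ and $\varphi(s)=s^5\sin s$ for $s<0$. The system $\dot x_1=\varphi(x_2)$, $\dot x_2=u_1$, $\dot z=u_2$ on $\R^2\times S^1$ satisfies (A) and (\ref{flag}) with $\rank E=2$. No $C^1$ feedback with forward complete closed loop realizes the shift $x_1\mapsto x_1+1$ on the whole state space.

\medskip
The cylinder is not simply connected. We do not know whether the integrator in (\ref{ext}) is ever needed for a system of \cite{pav} on a simply connected manifold.

\sect{4. The reduction of the main result to one saturation step.}

An \emph{elementary map of duration} $t_1+\dots+t_k$ is a composition $\Phi_{F_k}^{t_k}\circ\dots\circ\Phi_{F_1}^{t_1}$, where $t_i\ge0$ and $F_i=f(\cdot,v_i(\cdot))$ with smooth $v_i:M\to\R^m$. For $\tau\ge0$, let $\A_\tau$ consist of the $C^1$ maps from open subsets of $M$ to $M$ which, on each compact subset of their domain, are $C^1$ limits of elementary maps with durations tending to $\tau$. By the chain rule, $\A_\sigma\circ\A_\tau\subset\A_{\sigma+\tau}$. Also, a $C^1$ limit of maps in $\A_{\tau_j}$, with $\tau_j\to\tau$, lies in $\A_\tau$. Put
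$$\cC=\{(X,c)\in\X\times[0,\infty)\mid\Phi_X^t\in\A_{ct}\ \text{for all }t\ge0\},$$
$$\cS=\{X\mid(X,1)\in\cC\},\qquad\cL=\{X\mid(X,0)\in\cC,\ (-X,0)\in\cC\}.$$
These sets have the following properties.

\medskip
(P$_1$) $\cC$ is a closed convex cone. Hence $\cS$ is closed and convex, $\cL$ is a closed linear space, and $\cS+\cL\subset\cS$.

(P$_2$) The flow maps of a continuous time-dependent field with values in $\cL$ belong to $\A_0$.

(P$_3$) If $g$ is a $C^2$ diffeomorphism of $M$ with $g,g^{-1}\in\A_0$, then $g^*\cS=\cS$ and $g^*\cL=\cL$.

\medskip
Lemma 2.1 gives the closedness in (P$_1$). It also gives $(\Phi_X^{t/j}\circ\Phi_Y^{t/j})^j\to\Phi_{X+Y}^t$, hence additivity, and it gives (P$_2$) by approximation with step functions. Property (P$_3$) follows from $\Phi^t_{g^*X}=g^{-1}\circ\Phi_X^t\circ g$.

Call a field $V$ \emph{free} if $\phi V\in\cL$ for all $\phi\in C_c^1(M)$. If all members of $\V$ are free, then (P$_3$) applies to every $g\in G(\V)$. The fields $g^*V$, $V\in\V$, are then free as well, since $\phi\,g^*V=g^*((\phi\circ g^{-1})V)$.

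\st{Lemma 4.1.} {\it Under condition (A), $a\in\cS$ and all $C^1$ sections of $E$ are free.}

\st{Proof.} Take $u_0,\dots,u_q\in\R^m$, a smooth curve $u(p)$ with $u(i)=u_i$, and smooth weights $\theta_i$ on $M$. The fields $f(x,u(p_\eps(\sigma,x)))$ lie in $\cS$ and depend continuously on $\sigma$. Average them over $\sigma$ and let $\eps\to0$. By (\ref{weights}) and (P$_1$), $\sum\theta_if(\cdot,u_i)\in\cS$. By closedness the weights may be $C^1$. Lemma 2.2 and an exhaustion of $M$ now give $a+V\in\cS$ for every $C^1$ section $V$ of $E$. Thus $(a/j\pm V,1/j)\in\cC$ for all $j$, and so $V\in\cL$. $\square$

\st{Theorem 4.1.} {\it Assume (A) with $\rank E\ge2$. If all members of $\V$ are free, then every field derived from $\V$ is free.}

\medskip
We deduce theorem 3.1 from this in four steps.

\emph{Step 1: lifting.} Lift vector fields from $M$ to $M\times\R^N$ by giving them zero $z$-component. Let $g\in G(\V)$. Multiplying its generating fields by a cutoff in $z$, we get an element of the group of the lifted family that equals $g\times{\rm id}$ over any prescribed bounded set of $z$. Hence lifts of derived fields are derived from the lifted family.

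It follows that (\ref{ext}) satisfies (A) and (B), with the bundle $E\oplus\R$ and with $\partial_z$ added to the lifted families. Condition (B) forces $E\ne0$, so this bundle has rank at least $2$. Thus 1) implies the first assertion of 2). Global controllability follows by taking $K$ to be a point, because diffeomorphisms isotopic to the identity act transitively. From now on $\rank E\ge2$, and we put $\tau=T/2$.

\emph{Step 2: approximation with parameters.} Apply lemma 4.1 and theorem 4.1 to the system $\dot x=f(x,u)$, $\dot z=0$ on $M\times\R^N$, $N\ge0$. By induction on $k$, the lifts of all members of $\V_k$ are free. A partition of unity and closedness show that $\cL$ contains every $C^1$ field with zero $z$-component. In particular $0=a-a\in\cS$, so $\A_0\subset\A_\sigma$ for all $\sigma$. We obtain:

\medskip
(P$_4$) On a compact subset of its domain, each map in $\A_0$ is a $C^1$ limit of time-$\tau$ maps of smooth feedbacks $u(t,x,z)$ that vanish for $t$ near $0$ and $\tau$.

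\medskip
To see this, approximate the map by an elementary map of duration slightly less than $\tau$, and use the zero control for the remaining time. Then multiply the feedback by a smooth function of $t$, with values in $[0,1]$, that vanishes near $0$, $\tau$ and the switching times and equals $1$ off a set of small measure. Lemma 2.1 controls the error.

For $N=0$, the set $\A_0$ contains the forward and backward flow maps of all continuous curves in $\X$, by (P$_2$). It also contains $\Psi$. Indeed, near a compact subset of $O$ the given path is $C^1$-approximated by a smooth isotopy starting at the inclusion. The velocity of that isotopy, cut off, is a smooth time-dependent field on $M$.

\emph{Step 3: a feedback that can be corrected.} Choose compact sets $K_1,K_2\subset O$ with $K\subset\Int K_1$ and $K_1\subset\Int K_2$. Let $L$ be a compact neighborhood of $\Psi(K_2)$. Let $W_1,\dots,W_N$ be smooth compactly supported fields spanning $TM$ over $L$. Apply (P$_4$), on $L\times\{0\}$, to the time-one map of the field $\sum z_iW_i(x)$ on $M\times\R^N$. We get a smooth feedback $w(t,x,z)$ whose flow has $x$-component $\Theta_t(x,z)$, of class $C^r$, with two properties:
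$$\partial_z\Theta_\tau(x,0)\ \text{is onto for all }x\in L,\qquad\Psi(K_2)\subset\Theta_\tau(\Int L,0).$$
The second holds by the inverse function theorem, since $\Theta_\tau(\cdot,0)$ can be taken arbitrarily $C^1$-close to the identity on $L$. Fix $w$. Near $K_2$ define the embedding $\Xi=\Theta_\tau(\cdot,0)^{-1}\circ\Psi$. By step 2, $\Xi\in\A_0$.

\emph{Step 4: the correction.} For $x$ near $K_2$, choose a subspace $\Lambda(x)\subset\R^N$, smooth in $x$, complementary to $\ker\partial_z\Theta_\tau(\Xi(x),0)$. By the implicit function theorem, the equation
$$\Theta_\tau(x',z)=\Psi(x),\qquad z\in\Lambda(x),$$
has a unique small solution $z=J(x,x')$ for $(x,x')$ near the graph of $\Xi|_{K_2}$. The map $J$ is of class $C^r$ and vanishes on the graph of $\Xi$.

By (P$_4$) with $N=0$, take a feedback on $[0,\tau]$ whose time-$\tau$ map $\psi$ is $C^1$-close to $\Xi$ on $K_2$. Put
$$\zeta(x)=J(x,\psi(x)),\qquad P_t(x)=\Theta_t(\psi(x),\zeta(x)).$$
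These maps are of class $C^r$, and $P_0=\psi$, $P_\tau=\Psi$. As $\psi\to\Xi$ we have $\zeta\to0$ in $C^1$. So $P_t$ tends to the embedding $\Theta_t(\Xi(\cdot),0)$ in $C^1$ on $K_2$, uniformly in $t$. Fix $\psi$ so close to $\Xi$ that every $P_t$ is an injective immersion on $K_1$. Then $(t,x)\mapsto(t,P_t(x))$ is a $C^r$ diffeomorphism of $[0,\tau]\times\Int K_1$ onto an open subset of $[0,\tau]\times M$.

Take $\kappa\in C_c^\infty(\Int K_1)$ equal to $1$ on $K$. Define $\hat\zeta(t,P_t(x))=\kappa(x)\zeta(x)$, and extend $\hat\zeta$ by zero. For $x\in K$, the curve $t\mapsto P_t(x)$ is a trajectory of the $C^r$ feedback $w(t,\cdot,\hat\zeta(t,\cdot))$. Apply first the feedback producing $\psi$, and then this one. Both vanish near the junction, so the concatenation is of class $C^r$. Its time-$T$ map equals $\Psi$ on $K$.

It remains to prove theorem 4.1.

\sect{5. Proof of theorem 4.1.}

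A \emph{box} is a $C^2$ chart $(s,y)$ onto $\R^2\times\R^{n-2}$ such that $\phi\,\partial_{s_1},\phi\,\partial_{s_2}\in\cL$ for every $C^1$ function $\phi$ with compact support in the chart.

Every point is the origin of arbitrarily small boxes. To see this, take compactly supported $C^2$ sections $V_1,V_2$ of $E$ that are independent at the point, and a smooth transversal $y\mapsto\iota(y)$ through it. The map $(s,y)\mapsto\Phi_{V_1}^{s_1}\Phi_{V_2}^{s_2}\iota(y)$ defines local $C^2$ coordinates in which
$$\partial_{s_1}=V_1,\qquad\partial_{s_2}(x)=H(s_1(x),x),\quad\text{where }H(t,\cdot)=(\Phi_{V_1}^{-t})^*V_2 .$$
The map $H$ is jointly $C^1$, and each $H(t,\cdot)$ is free. For a mollifier $\rho$, the field $\int\phi(x)\rho(s_1(x)-t)H(t,x)\,dt$ therefore lies in $\cL$. It tends to $\phi\,\partial_{s_2}$ in $C^1$ as $\rho$ concentrates at $0$. Finally, restrict to a small cube and reparametrize each coordinate.

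In a box, $X^\perp(s,y)\in\R^{n-2}$ denotes the $y$-component of $X$. For a compactly supported $\R^{n-2}$-valued function $\delta$, we write $\delta\,\partial_y$ for the field $(0,\delta)$, extended by zero to $M$. The next lemma allows us to copy values of $X^\perp$ from one place to another in the planes $y={\rm const}$.

\st{Lemma 5.1.} {\it Fix a box, and let $X\in\cS$. Let $h_1,\dots,h_q:\R^2\to\R^2$ be smooth maps. Let $\lambda_1,\dots,\lambda_q$ be nonnegative $C^1$ functions with compact support in the box and with sum at most $1$. Then}
$$X+\sum_{l=1}^q\lambda_l(s,y)\,\big[X^\perp(h_l(s),y)-X^\perp(s,y)\big]\,\partial_y\in\cS .$$

We postpone its proof to section 6. Fix a box, and put $s_\pm=(\pm4,0)$ and
$$B=\{|s|<1,\ |y|<1\},\qquad Z_\pm=\{|s-s_\pm|\le1,\ |y|\le1\}.$$
Choose smooth $\kappa_\pm$ with values in $[0,1]$, equal to $1$ on $Z_\pm$, and compactly supported in $\{|s-s_\pm|<2\}$. Define the two fixed fields
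$$a_\pm=a+\kappa_\pm\,[a^\perp(0,y)-a^\perp(s,y)]\,\partial_y .$$
We shall store pieces of the fields $g^*a$ in one of the zones $Z_\pm$, and then mix them in $B$.

\st{Lemma 5.2.} {\it Let $g_1,\dots,g_q\in G(\V)$, and let $\theta_i\in C^1_c(B)$ be nonnegative with sum at most $1$. If $g_i(\supp\theta_i)\cap Z_+=\emptyset$ for all $i$, then
$$a_++\sum_i\theta_i\,(g_i^*a-a)\in\cS .$$
The same holds with $Z_-$ and $a_-$ in place of $Z_+$ and $a_+$.}

\st{Proof.} Let $x=(s,y)\in\supp\theta_i$. The flows composing $g_i$ carry $x$ along a compact piecewise $C^1$ curve. This curve cannot contain a two-dimensional disc, so it misses some point $x'=(s',y)\in\Int Z_+$ with the same $y$. Multiply the generating fields by a smooth function equal to $1$ near the curve and to $0$ near $x'$. We obtain an element of $G(\V)$ that equals $g_i$ near $x$ and is the identity near $x'$.

Splitting each $\theta_i$ by a finite partition of unity and renumbering, we may therefore assume the following. There are open discs $U_i,U_i'\subset\R^2$ and open sets $N_i\subset\R^{n-2}$ such that
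\begin{equation}\label{discs}
\begin{gathered}
\supp\theta_i\subset U_i\times N_i,\qquad g_i(U_i\times N_i)\cap Z_+=\emptyset,\\
U_i'\times N_i\subset Z_+,\qquad g_i={\rm id}\ \text{on }U_i'\times N_i .
\end{gathered}
\end{equation}
Shrink the discs $U_i'$ so that they are pairwise disjoint. Let $h_i$ be an affine bijection of $\R^2$ with $h_i(U_i')=U_i$. Choose $\lambda_i\in C_c^\infty(U_i'\times N_i)$, with values in $[0,1]$, such that $\lambda_i(h_i^{-1}(s),y)=1$ for $(s,y)\in\supp\theta_i$. Put
$$X_k=a+\sum_{i\le k}\lambda_i\,\big[(g_i^*a)^\perp(h_i(s),y)-a^\perp(s,y)\big]\,\partial_y,\qquad k=0,\dots,q .$$
All these fields equal $a$ outside $Z_+$.

We have $X_0=a\in\cS$. Suppose that $X_{k-1}\in\cS$. Then $g_k^*X_{k-1}\in\cS$ by (P$_3$). By (\ref{discs}), this field equals $g_k^*a$ on $U_k\times N_k$ and equals $a$ on $U_k'\times N_k$. Lemma 5.1, with the single pair $(\lambda_k,h_k)$, gives
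$$g_k^*X_{k-1}+(X_k-X_{k-1})\in\cS .$$
The second term is supported in an open set on which $g_k$ is the identity, so the sum equals $g_k^*X_k$. Hence $X_k\in\cS$, and by induction $X_q\in\cS$.

Now apply lemma 5.1 to $X_q$. Use the pairs $(\theta_i,h_i^{-1})$, together with the weight $\kappa_+$ and the constant map $0$. The weights have sum at most $1$, because $\kappa_+=0$ on $B$. We have
$$X_q^\perp(h_i^{-1}(s),y)=(g_i^*a)^\perp(s,y)\quad\text{on }\supp\theta_i ,$$
and $X_q=a$ wherever $\kappa_+\ne1$. The resulting element of $\cS$ is therefore
$$a_++\sum_i\theta_i\,(g_i^*a-a)^\perp\,\partial_y .$$
It differs from the required field by a compactly supported combination of $\partial_{s_1}$ and $\partial_{s_2}$, which lies in $\cL$. $\square$

\medskip
Let $W$ be derived from $\V$, and take any point of $M$. Choose a box centered there, inside the neighborhood given by definition 3.1. On it $c_jY_j\to W$, with $Y_j\in\co(\V)$ and $c_j\to0$. Let $\phi\in C_c^1(B)$, $0\le\phi\le1$. Fix a smooth partition of unity $\pi_++\pi_-=1$ on $M$ with $\pi_\pm=0$ near $Z_\pm$.

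Write $Y_j$ in the form (\ref{co}). For each sign, the weights $\phi\,\theta_i\,(\pi_\pm\circ g_i)$ satisfy the hypothesis of lemma 5.2. Add the two resulting elements of $\cS$, and then add $\phi\sum\phi_l\,\tilde g_l^*V_l\in\cL$. By (P$_1$),
$$\big(a_++a_-+\phi\,(Y_j-a),\ 2\big)\in\cC .$$
The fields $a_\pm$ do not depend on $j$. Multiplying by $c_j$ and passing to the limit, we get $(\phi W,0)\in\cC$. The same argument applies to $-W$, so $\phi W\in\cL$. Every function in $C_c^1(M)$ is a finite linear combination of such functions $\phi$, taken in various boxes. Hence $W$ is free, and theorem 4.1 follows. $\square$

\sect{6. Proof of lemma 5.1.}

Put $\xi=X^\perp$. Choose an open square $\Omega\subset\R^2$ that contains the projection of each $\supp\lambda_l$ and the image of that projection under $h_l$. Choose an open disc $\Omega'\supset\overline\Omega$. Let $\Gamma$ be the group of smooth diffeomorphisms of $\R^2$ that are joined to the identity by a smooth isotopy with compact support in $\Omega'$. For $\gamma\in\Gamma$ put
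$$\delta_\gamma(s,y)=\xi(\gamma(s),y)-\xi(s,y).$$
Let $\cK$ be the closed convex hull of these functions, for $C^1$ convergence on compact sets. All members of $\cK$ vanish for $s\notin\Omega'$.

\st{Lemma 6.1.} {\it For each fixed $y_0$, put $\chi_l(s)=\lambda_l(s,y_0)$. Then $\cK$ contains the function}
$$\delta(s,y)=\sum_l\chi_l(s)\,[\xi(h_l(s),y)-\xi(s,y)].$$

This lemma is proved in the Appendix. We combine it with the following claim. If $\delta_1,\dots,\delta_k\in\cK$, and if $\theta_1,\dots,\theta_k\in C_c^\infty(\R^{n-2})$ are nonnegative with sum at most $1$, then
\begin{equation}\label{trans}
X+\sum_i\theta_i(y)\,\delta_i(s,y)\,\partial_y\in\cS .
\end{equation}

Since $\cS$ is closed and convex, we may reduce, one index at a time, to the case $\delta_i=\delta_{\gamma_i}$. Include the $\gamma_i$ in a smooth path $\gamma_p\in\Gamma$, $p\in[0,k]$, with $\gamma_0={\rm id}$. Put $\theta_0=1-\sum_{i\ge1}\theta_i$, and form the function $p_\eps$ of section 2. Take $\kappa\in C_c^\infty(\R^{n-2})$, with values in $[0,1]$, equal to $1$ on the supports of $\theta_1,\dots,\theta_k$. Define
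$$G_\sigma(s,y)=\big(\gamma_{\kappa(y)p_\eps(\sigma,y)}(s),\,y\big),$$
and extend $G_\sigma$ by the identity to a $C^2$ diffeomorphism of $M$.

Replacing $\kappa$ by $t\kappa$, $0\le t\le1$, gives an isotopy from the identity to $G_\sigma$. Its velocity is a compactly supported combination of $\partial_{s_1}$ and $\partial_{s_2}$. By (P$_2$) and (P$_3$), $G_\sigma^*X\in\cS$. Since $G_\sigma$ preserves $y$, we have $(G_\sigma^*X)^\perp=\xi\circ G_\sigma$. Correcting the $s$-components by an element of $\cL$, we find
$$X+(\xi\circ G_\sigma-\xi)\,\partial_y\in\cS .$$
Average over $\sigma\in[0,1+k\eps]$, use (\ref{weights}) with $H(p)=\xi(\gamma_{\kappa(y)p}(s),y)-\xi(s,y)$, and let $\eps\to0$. This proves (\ref{trans}).

By lemma 6.1 and (\ref{trans}), the conclusion of lemma 5.1 holds when the weights $\lambda_l$ are replaced by
$$\sum_i\theta_i(y)\,\lambda_l(s,y_i),$$
where the $y_i$ are any points and the $\theta_i$ are as in the claim. Such sums approximate all the $\lambda_l$ simultaneously in $C^1$, with supports in a fixed compact set. Indeed, mollify in $y$ and replace the convolution integral by a Riemann sum. The resulting $\theta_i$ have sum at most $1+o(1)$, and we divide them by a constant tending to $1$. Since $\cS$ is closed, lemma 5.1 follows. $\square$

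\sect{7. Appendix}

\sect{7.1. Proof of lemma 6.1.}

Divide $\Omega$ into $j^2$ equal squares $Q$, with centers $s_Q$. In the interior of each $Q$ choose disjoint closed rectangles $Q_l$ of area $(1-1/j)\chi_l(s_Q)|Q|$, omitting those of area zero. There is $\gamma_j\in\Gamma$, supported in $\Omega$, such that

\medskip
(a) $|\gamma_j(s)-h_l(s_Q)|<1/j$ for $s\in Q_l$;

(b) $\gamma_j(s)=s$ outside the rectangles, except on a set of area less than $1/j$.

\medskip
To construct it, assign to each $Q_l$ a target point in $\Omega$ within $1/(2j)$ of $h_l(s_Q)$. Choose the targets distinct from each other and from the centers of the rectangles. The complement of a finite set in $\Omega$ is connected, so each center is joined to its target by an arc that avoids all other centers and targets. This is the step that fails on a line. Move the centers to their targets one at a time, by isotopies supported in thin neighborhoods of these arcs. Precede the resulting diffeomorphism by one that contracts each rectangle sufficiently strongly towards its center and is supported in slightly larger disjoint rectangles. This gives (a) and (b).

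Let $F$ be $\xi$ or one of its first derivatives in $y$, and let $k$ be continuous on $\overline\Omega$. By (a), (b) and uniform continuity,
$$\int_\Omega k(s)\,[F(\gamma_j(s),y)-F(s,y)]\,ds\ \longrightarrow\ \int_\Omega k(s)\sum_l\chi_l(s)\,[F(h_l(s),y)-F(s,y)]\,ds .$$
The convergence is uniform for bounded $y$ and for $k$ in a compact subset of $C(\overline\Omega)$. Let $\rho$ be an even mollifier on $\R^2$, and let $*$ denote convolution in $s$. Taking for $k$ the translates of $\rho$ and of its first derivatives, we obtain
\begin{equation}\label{conv}
\rho*\delta_{\gamma_j}\to\rho*\delta\quad\text{in $C^1$ on compact sets.}
\end{equation}

Convolution can itself be carried out, up to a small error, by averaging over $\Gamma$. Fix $\kappa\in C_c^\infty(\Omega')$ equal to $1$ near $\overline\Omega$. For $w\in\R^2$, let $\tau_w\in\Gamma$ be the time-one map of the field $\kappa(s)w$. The function $\delta_{\gamma_j}$ vanishes for $s\notin\Omega$. Hence, for all sufficiently small $w$ and all $j$,
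$$\delta_{\gamma_j\circ\tau_w}(s,y)=\delta_{\gamma_j}(s+w,y)+\delta_{\tau_w}(s,y).$$
Integrate against a mollifier $\rho(w)$ of small support, and use (\ref{conv}). We get
$$\rho*\delta+\int\rho(w)\,\delta_{\tau_w}\,dw\in\cK .$$
As $\rho$ concentrates at $0$, the first term tends to $\delta$ and the second to $0$, both in $C^1$. Hence $\delta\in\cK$. $\square$

\sect{7.2. Verification of examples 3.3 and 3.4.}

For example 3.3 we use the classical rotation argument for twist maps. Suppose that a closed-loop flow $\psi_t$ satisfies $\psi_T={\rm id}$ on $S^1\times[-1,1]$, where $S^1=\R/2\pi\mathbf Z$. Then $D(t)=D\psi_t(0,0)$ is a loop in $GL^+(2,\R)$.

The vector $\xi(t)=D(t)\partial_p$ satisfies $\dot\xi_1=\xi_2$. Write $\xi=|\xi|(\sin\alpha,\cos\alpha)$ with $\alpha(0)=0$. Then $\dot\alpha=1$ whenever $\alpha=0$, so $\alpha(T)>0$. Thus the loop $D(t)\partial_p$ has nonzero winding number, and so does the homotopic loop $D(t)\partial_\vartheta$.

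On the other hand, lift $\psi_t$ to injective maps $\tilde\psi_t:\R\times[-1,1]\to\R^2$, with $\tilde\psi_0$ the inclusion. The map $\tilde\psi_T$ is a translation, so
$$t\mapsto\ell^{-1}\big(\tilde\psi_t(\ell,0)-\tilde\psi_t(0,0)\big),\qquad0<\ell\le2\pi,$$
are loops in $\R^2\setminus\{0\}$. The loop with $\ell=2\pi$ is constant, and as $\ell\to0$ the loops tend uniformly to $D(t)\partial_\vartheta$. The winding number is therefore zero, a contradiction.

In example 3.4, suppose that the shift is realized in time $T$. For each $k>0$, the trajectory from $(0,k,0)$ to $(1,k,0)$ must meet the circle $\{x_1=x_2=0\}$, because $x_1$ is constant while $x_2\ge0$. By forward completeness and continuous dependence, the trajectories that meet this circle during $[0,T]$ end in a compact set. But the points $(1,k,0)$ form an unbounded set. $\square$

\end{document}
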